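\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\vote}{\operatorname{vote}}
\newcommand{\po}{\operatorname{po}}

\begin{document}
\pagestyle{plain}
\title{Approximate Counting beyond Popular Matchings\\ in House Allocation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Popular matchings in a house allocation instance can be counted exactly when the preference lists are strict, and approximately when they contain ties. We ask how far this extends to other ways of letting $n$ agents choose a matching.

We first consider voting rules in which an improvement has weight $1$, a worsening has weight $\lambda$, becoming matched has weight $\alpha$ and becoming unmatched has weight $\beta$, for constants $1\le\alpha,\lambda\le\beta<\infty$. We prove a dichotomy. Either the winners of the rule are exactly the popular matchings, or it is NP-hard to approximate their number within a factor $2^{n/40}$, even for strict lists.

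We then consider two limits of these rules. With strict lists, the \textit{popular assignments} of an instance differ only on a family of disjoint switching cycles. Hence there are at most $2^{n/2}$ of them, and we prove that it is NP-hard to distinguish at most $2^{\varepsilon n}$ from at least $2^{(1/2-\varepsilon)n}$. With strict lists there are at most $n!$ \textit{Pareto optimal matchings}. For constants $0<\gamma,\delta<1$, distinguishing at most $2^{n^\gamma}$ of them from at least $(n!)^\delta$ takes randomized polynomial time if $\gamma<\delta$. It is NP-hard if $\gamma>\delta$, even with complete lists and $n+o(n)$ houses.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An instance of the \textit{house allocation problem} has a set $\cA$ of $n$ \textit{agents} and a set $\cH$ of \textit{houses}. Every agent has a \textit{preference list} of acceptable houses, which we write from best to worst. Lists are \textit{strict} unless we explicitly allow ties, and they are \textit{complete} if they contain every house. A \textit{matching} $M$ gives distinct acceptable houses to some of the agents. We write $M(a)$ for the house that $a$ \textit{holds}. If $a$ is unmatched we write $M(a)=\emptyset$, an outcome that $a$ ranks below every house on its list. A house held by nobody is \textit{free}. A matching $M$ is \textit{popular} if, for every matching $M'$, the agents who prefer $M'$ do not outnumber those who prefer $M$.

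Popularity goes back to G\"ardenfors \cite{Gar}. Abraham, Irving, Kavitha and Mehlhorn \cite{AIKM} characterized the popular matchings of a house allocation instance, and their counting problem is by now well understood. For strict lists, McDermid and Irving \cite{MI} count them in linear time by means of a \textit{switching graph}. Exact counting becomes \#P-hard with ties, as shown by Nasre \cite{Nas}. Acharyya, Chakraborty and Jha \cite{ACJ} proved \#P-hardness for houses with capacities, and gave a fully polynomial randomized approximation scheme (FPRAS) for lists with ties. Approximate counting under capacity constraints is now also within reach, through the recent FPRAS for common bases of two matroids \cite{CL,OAI}. Stable matchings, which motivated \cite{ACJ}, occupy an uncertain position. Counting them approximately is equivalent to approximately counting independent sets in bipartite graphs \cite{CGM}, for which a subexponential algorithm is known \cite{LY} but neither an FPRAS nor NP-hardness is.

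Popular matchings may fail to exist, and may leave many agents unmatched. Several standard alternatives change the vote, by asking for a supermajority, by giving more weight to being matched, or by asking for unanimity. It is natural to hope that the algorithms of \cite{ACJ,MI} have counterparts for these notions, particularly for those in which one solution is easy to find. We show that they do not, unless $\mathrm{NP}=\mathrm{RP}$, and in two central cases we determine how badly approximation fails. The three settings and our results follow.

\ \\\noindent
\textbf{Weighted voting rules.}
A \textit{rule} is a triple of real constants $(\alpha,\beta,\lambda)$ with $1\le\alpha\le\beta$ and $1\le\lambda\le\beta$. When $M'$ is proposed in place of $M$, an agent matched in both votes $+1$, $0$ or $-\lambda$ according as its house gets better, stays equally good, or gets worse. An agent matched only in $M'$ votes $+\alpha$, one matched only in $M$ votes $-\beta$, and one matched in neither votes $0$. We call $M$ a \textit{winner} if no proposal receives a positive total. The rule $(1,1,1)$ defines popular matchings. The rule $(1,\lambda,\lambda)$ defines the matchings whose \textit{unpopularity factor} is at most $\lambda$, in the sense of McCutchen \cite{McC}. The rule $(\kappa,\kappa,1)$ is popularity with a penalty on unmatched agents, studied by Kavitha, Kir\'aly, Matuschke, Schlotter and Schmidt-Kraepelin \cite{KKMSS}.

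In Section~\ref{sec:rules} we classify all rules. If $\beta<2$ and $\alpha\le\lambda$, the winners are exactly the popular matchings. For every other rule it is NP-hard to approximate the number of winners within a factor $2^{n/40}$ (Theorem~\ref{thm:dichotomy}). Minimizing the unpopularity factor is NP-hard \cite{McC}, so for some rules the existence of a winner is already an obstacle. Our hard instances always have winners.

\ \\\noindent
\textbf{Popular assignments.}
When $|\cH|=n$, an \textit{assignment} is a perfect matching. It is a \textit{popular assignment} if no other assignment beats it in an unweighted vote. On instances that have a perfect matching, this is the limit of $(\kappa,\kappa,1)$ as $\kappa\to\infty$. Kavitha et~al.\ \cite{KKMSS} find a popular assignment in polynomial time when one exists, and prove that finding one of minimum cost is NP-hard. They point out that no combinatorial characterization is known, even for strict lists.

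In Section~\ref{sec:assign} we prove that a central part of the structure of popular matchings survives. With strict lists, each agent receives at most two different houses over all popular assignments, and these assignments differ only on disjoint switching cycles (Theorem~\ref{thm:cycles}). Their number is therefore at most $2^{n/2}$. In contrast with \cite{MI}, the cycles cannot be switched independently. It is NP-hard to tell whether the number is at most $2^{\varepsilon n}$ or at least $2^{(1/2-\varepsilon)n}$ (Theorem~\ref{thm:assign}).

\ \\\noindent
\textbf{Pareto optimal matchings.}
A matching is \textit{Pareto optimal} if no agent can be made better off without making another worse off \cite{ACMM}. This is the limit of $(1,\lambda,\lambda)$ as $\lambda\to\infty$. With strict lists, these matchings are the outcomes of the $n!$ serial dictatorships \cite{AS}. The closest earlier work concerns single houses and sets of houses. Computing the probability that a random serial dictatorship gives a specified house to a specified agent is \#P-hard \cite{ABB,SaSe}, and deciding whether it is positive is NP-hard \cite{SaSe}. Asinowski, Keszegh and Miltzow \cite{AKM} study which houses and sets of houses Pareto optimal matchings can use.

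In Section~\ref{sec:pareto} we study the number of the matchings themselves, and find a sharp threshold. For $0<\gamma,\delta<1$, distinguishing at most $2^{n^\gamma}$ from at least $(n!)^\delta$ takes randomized polynomial time if $\gamma<\delta$ (Theorem~\ref{thm:alg}) and is NP-hard if $\gamma>\delta$ (Theorem~\ref{thm:pareto}). In particular, it is NP-hard to distinguish $(n!)^\varepsilon$ from $(n!)^{1-\varepsilon}$. The hard instances have complete strict lists and $n+o(n)$ houses. With exactly $n$ houses we obtain the smaller gap of $(n!)^\varepsilon$ against $(n!)^{1/2-\varepsilon}$ (Theorem~\ref{thm:square}).

\ \\\noindent
\textbf{Remark:}
We use several established ideas. Certifying popularity by a dual solution is standard, and is the basis of \cite{KKMSS}. We present dual solutions as prices, and taking the maximum of two price vectors is familiar from the assignment game \cite{ShSh}. Making the optimal solutions of a hard problem dominate a count is due to Jerrum, Valiant and Vazirani \cite{JVV}. Our algorithm probes a random branch of a search tree, as Knuth \cite{Knu} does. Throughout, $\ind(G)$ is the size of a largest independent set of a graph $G$, and $\varepsilon,\gamma,\delta,\eta$ are rational constants.

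\section{Counting under Weighted Voting Rules}
\label{sec:rules}

Fix a rule and a matching $M$. An \textit{outcome} for agent $a$ is a house on its list or $\emptyset$. Let $u_a(g)$ be the vote of $a$ for replacing $M(a)$ by the outcome $g$.

\begin{lemma}
\label{lem:prices}
With or without ties, $M$ is a winner if and only if there are prices $p:\cH\to\mathbb R_{\ge0}$, equal to zero on free houses, such that with $p(\emptyset)=0$,
\begin{equation}
\label{eq:price}
p(g)\ \ge\ p(M(a))+u_a(g)\qquad\text{for every agent $a$ and outcome $g$ for $a$.}
\end{equation}
\end{lemma}

\begin{proof}
Give the acceptable pair $(a,g)$ the weight $u_a(g)-u_a(\emptyset)$. The total vote for $M'$ differs from the weight of $M'$ by a constant, and the total vote for $M$ is zero. So $M$ is a winner exactly when it has maximum weight. By duality for bipartite matching, this holds exactly when there are nonnegative $\pi(a)$ and $p(g)$, zero on unmatched agents and free houses, with $\pi(a)+p(g)\ge u_a(g)-u_a(\emptyset)$ and equality on $M$. These conditions force $\pi(a)=-u_a(\emptyset)-p(M(a))$. After substitution the pair constraints become \eqref{eq:price} for houses, and $\pi(a)\ge0$ becomes \eqref{eq:price} for $g=\emptyset$. \qed
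\end{proof}

The constraints with $g=\emptyset$ say that all prices are at most $\beta$. If $a$ prefers a house $g$ to $M(a)$, then $p(g)\ge p(M(a))+1$, so $g$ is not free. We then say that $a$ \textit{envies} the holder of $g$.

\begin{lemma}
\label{lem:easy}
If $\beta<2$ and $\alpha\le\lambda$, then the winners are exactly the popular matchings, with or without ties.
\end{lemma}

\begin{proof}
Take prices for a winner under any rule with $\beta<2$, and round them down. The new prices lie in $\{0,1\}$. Rounding preserves the inequalities $p(g)\ge p(h)+1$ and $p(g)\ge p(h)$, while $p(g)\ge p(h)-1$ now holds automatically. Hence the new prices satisfy \eqref{eq:price} for the rule $(1,1,1)$.

Conversely, the same rounding shows that a popular matching has prices in $\{0,1\}$. Multiply them by $\alpha$. Under the given rule, positive votes are at most $\alpha$ and negative votes are at most $-\lambda\le-\alpha$. So \eqref{eq:price} holds. \qed
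\end{proof}

\subsection{Hardness of Counting}

Let $G=(V,E)$ be a graph with $N$ vertices, and put $K=(N+|E|)^2$. Asymptotic notation refers to $N\to\infty$ with the rule fixed.

\begin{lemma}
\label{lem:blowup}
Suppose that $\beta\ge2$ or $\alpha>\lambda$. In polynomial time one can construct an instance with strict lists and $(2+o(1))KN$ agents, and compute from any winner $M$ an independent set $I(M)$ of $G$, such that
\begin{enumerate}
\item[(a)] there are at least $2^{K\ind(G)}$ winners, and
\item[(b)] for every $r$, at most $2^{Kr+o(K)}$ winners have $|I(M)|\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each vertex $v$ gets $K$ \textit{switches}. Its $i$-th switch has two agents $a_{v,i},b_{v,i}$ and two houses $x_{v,i},y_{v,i}$. We drop the indices when discussing one switch. A switch is \textit{off} if $a$ holds $x$ and $b$ holds $y$, and \textit{on} if $b$ holds $x$ and $a$ holds $y$. The remaining agents are called \textit{control agents}.

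\medskip\noindent
\textit{Case 1: $\beta<2$ and $\alpha>\lambda$.}
Add one house $g$. For every edge $e$ add a house $c_e$, and an agent $f_{e,v}$ for each end $v$ of $e$. The lists are
\[
a:\ x,\,y\qquad\quad b:\ x,\,y,\,g\qquad\quad f_{e,v}:\ c_e,\,x_{v,1},\dots,x_{v,K}.
\]

For (a), let $I$ be an independent set. For every edge $e$ choose an end $v\notin I$, leave $f_{e,v}$ unmatched, and give $c_e$ to the other agent of $e$. Set the switches of vertices in $I$ on or off arbitrarily, and set all others off. Put $p(g)=0$, $p(c_e)=\alpha$, and
\[
(p(x_{v,i}),p(y_{v,i}))=\begin{cases}(1,0)&v\in I,\\ (\alpha,\alpha-1)&v\notin I.\end{cases}
\]
All prices are at most $\beta$. An unmatched agent lists only houses of price $\alpha$. The holder of $c_e$ lists only houses of price at least $1>\alpha-\lambda$. In every switch $p(x)=p(y)+1$, and $b$ holds a house of price at most $1\le\lambda$. Thus \eqref{eq:price} holds, and we have $2^{K|I|}$ winners.

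For (b), let $M$ be a winner. No agent prefers a free house to its outcome, so $c_e$ is held by one agent of $e$. The other agent of $e$, its \textit{loser}, envies that holder. If the loser held a house $x$, the agents of that switch would envy the loser, and then $p(c_e)\ge2>\beta$. So every loser is unmatched. It follows that every switch is on or off.

Let $I(M)$ consist of the vertices $v$ for which no $f_{e,v}$ is a loser. This set is independent. If $v\notin I(M)$ then $p(x_{v,i})\ge\alpha>\lambda$. The agent $b_{v,i}$ lists the free house $g$, so by \eqref{eq:price} it cannot hold $x_{v,i}$. Hence all switches of $v$ are off. At most $2^{|E|+Kr}$ winners therefore have $|I(M)|\le r$.

\medskip\noindent
\textit{Case 2: $\beta\ge2$.}
Let $B=\lfloor\beta\rfloor$, and replace every edge by $B+1$ parallel copies. The \textit{core} of the instance consists of the switches, two agents $o',o$, two houses $h',h$, and the following for every edge copy $e$: a house $c_e$, and an agent $f_{e,v}$ and a house $d_{e,v}$ for each end $v$. The core lists are
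\[
\begin{gathered}
o':\ h'\qquad\quad o:\ h',\,h\qquad\quad a:\ x,\,y\qquad\quad b:\ x,\,h,\,y\\
f_{e,v}:\ h',\,c_e,\,y_{v,1},\dots,y_{v,K},\,d_{e,v}.
\end{gathered}
\]
Add houses $z_1,\dots,z_{B-2}$ and insert them, in this order, at the front of every core list. Finally, for $1\le j\le B-2$ add an agent $o_j$ with list $z_1,\dots,z_j$. There are $m=O(|E|+1)$ control agents.

For (a), let $I$ be independent. Give $z_j$ to $o_j$, $h'$ to $o'$, and $h$ to $o$. For every edge copy $e$ choose an end $v\notin I$, give $d_{e,v}$ to $f_{e,v}$, and give $c_e$ to the other agent of $e$. Set the switches of vertices in $I$ arbitrarily, and set all others on. Use the prices
\[
p(z_j)=B+1-j,\qquad p(h')=2,\qquad p(h)=p(c_e)=1,\qquad p(d_{e,v})=0,
\]
\[
(p(x_{v,i}),p(y_{v,i}))=\begin{cases}(1,0)&v\in I,\\ (2,1)&v\notin I.\end{cases}
\]
Every agent is matched, free houses have price zero, and all prices are at most $B\le\beta$. For each agent, every better house costs at least one more than its own, and every worse house costs at least its own price minus one. As $\lambda\ge1$, this gives \eqref{eq:price}, and again we have $2^{K|I|}$ winners.

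For (b), let $M$ be a winner with prices $p$. An agent holding a core house $g$ prefers every $z_j$ to $g$. So all the $z_j$ are held, and the holder of $z_{j+1}$ envies the holder of $z_j$. This gives $p(g)\le\beta-(B-2)<3$, a bound that also holds when $B=2$. Consequently,
\begin{quote}
$(*)$ there are no agents $a_0,a_1,a_2,a_3$ such that each of the first three envies the next and $a_3$ holds a core house.
\end{quote}

Call the holders of the $B$ houses $z_1,\dots,z_{B-2},h',h$ \textit{exceptional}. Consider an edge copy $e$ with no exceptional agent. One of its agents holds $c_e$ and envies the holder of $h'$. The other, the loser, envies the holder of $c_e$. By $(*)$ nobody envies the loser. If the loser holds the house $y$ of a switch, then that switch has an exceptional agent, since otherwise one of its agents would be unmatched and envy the loser.

Call an edge copy \textit{bad} if it has an exceptional agent or its loser holds a house $y$. Each exceptional agent accounts for at most one bad copy, so every edge has a copy that is not bad. The loser $f_{e,v}$ of that copy prefers all of $y_{v,1},\dots,y_{v,K}$ to its outcome. Let $T$ be the set of vertices $v$ for which some $f_{e,v}$ has this last property. Then $T$ is a vertex cover, and $I(M)=V\setminus T$ is independent.

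For $v\in T$, the agent $b_{v,i}$ does not hold $y_{v,i}$. If it did, it would be envied by some $f_{e,v}$ and would envy the holder of $h$. Every list containing $h$ has a core house before $h$, so this would violate $(*)$.

Now fix the outcomes of all control agents, and the holders of $z_1,\dots,z_{B-2},h',h$. There are $2^{O((m+B)\log K)}=2^{o(K)}$ ways to do so, and they determine $I(M)$. At most $m+B$ switches have an exceptional agent or a house held by a control agent. Each of these can be completed in at most $9$ ways. Every other switch is on or off, because no agent prefers a free house to its outcome, and it is on if its vertex lies in $T$. Thus there are at most $9^{m+B}2^{K|I(M)|}$ completions, which proves (b). \qed
\end{proof}

We use the gap form of H\aa stad's hardness theorem for vertex cover \cite{Has}, with the constants rounded.

\begin{lemma}
\label{lem:hastad}
For graphs $G$ on $N$ vertices, it is NP-hard to distinguish $\ind(G)\ge0.24N$ from $\ind(G)\le0.13N$.
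\end{lemma}

\begin{theorem}
\label{thm:dichotomy}
Fix real numbers $1\le\alpha,\lambda\le\beta<\infty$.
\begin{enumerate}
\item[(i)] If $\beta<2$ and $\alpha\le\lambda$, the winners are the popular matchings. They can be counted exactly in polynomial time for strict lists, and their number has an FPRAS for lists with ties.
\item[(ii)] Otherwise it is NP-hard to approximate the number of winners within a factor $2^{n/40}$, even for instances that have strict lists and at least one winner.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:easy} and the algorithms of \cite{MI} and \cite{ACJ}. For (ii), the instance of Lemma~\ref{lem:blowup} has $2^{K\ind(G)+o(K)}$ winners. The two cases of Lemma~\ref{lem:hastad} are therefore separated by a ratio of $2^{(0.11-o(1))KN}=2^{(0.055-o(1))n}$. For large $n$ this exceeds $(2^{n/40})^2$. \qed
\end{proof}

\section{Counting Popular Assignments}
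\label{sec:assign}

In this section $|\cH|=n$, and only perfect matchings are compared. Let $\vote_a(g,h)$ be $1$, $0$ or $-1$ according as $a$ prefers $g$ to $h$, is indifferent, or prefers $h$. We say that $p:\cH\to\mathbb R$ \textit{certifies} an assignment $M$ if
\begin{equation}
\label{eq:cert}
p(g)\ \ge\ p(M(a))+\vote_a(g,M(a))\qquad\text{for every acceptable pair $(a,g)$.}
\end{equation}
An assignment is popular if and only if some $p$ certifies it \cite{KKMSS}. This follows as in Lemma~\ref{lem:prices}, using duality for perfect matchings, where the dual variables have no sign constraints.

\subsection{Switching Cycles of Popular Assignments}

The first two lemmas allow ties.

\begin{lemma}
\label{lem:tight}
If $p$ certifies $M$ and $M'$ is a popular assignment, then \eqref{eq:cert} holds with equality for every pair $(a,M'(a))$.
\end{lemma}

\begin{proof}
Neither assignment beats the other, so $\sum_a\vote_a(M'(a),M(a))=0$. Both use every house, so $\sum_ap(M'(a))=\sum_ap(M(a))$. The slacks of the $n$ inequalities therefore add up to zero. \qed
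\end{proof}

\begin{lemma}
\label{lem:tworanks}
The houses that an agent receives in popular assignments have at most two different ranks on its list.
\end{lemma}

\begin{proof}
Let $p$ and $p'$ certify $M$ and $M'$, and suppose that $a$ prefers $h=M(a)$ to $h'=M'(a)$. Put $d=p'-p$. Applying Lemma~\ref{lem:tight} in both directions gives, for every agent $b$,
\[
p(M'(b))-p(M(b))=\vote_b(M'(b),M(b))=p'(M'(b))-p'(M(b)).
\]
Hence $d(M(b))=d(M'(b))$. Call this number the \textit{level} of $b$. The agents of any one level receive the same set of houses in $M$ and in $M'$. Adding a constant to $p'$, we may assume that $a$ has level zero.

Define two assignments $M_1$ and $M_2$. Both follow $M$ on negative levels and $M'$ on positive levels. On level zero, $M_1$ follows $M$ and $M_2$ follows $M'$. We claim that $r=\max(p,p')$ certifies both. An agent $b$ that follows $M$ has $r(M(b))=p(M(b))$, and $r\ge p$ everywhere, so its inequalities in \eqref{eq:cert} remain true. The same argument with $p'$ applies to an agent that follows $M'$.

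Now let $g$ be the house of $a$ in any popular assignment. Lemma~\ref{lem:tight}, applied to $M_1$ and to $M_2$ with the common certificate $r$, gives
\[
r(g)=r(h)+\vote_a(g,h),\qquad r(g)=r(h')+\vote_a(g,h'),\qquad r(h)=r(h')+1 .
\]
So $\vote_a(g,h')=\vote_a(g,h)+1$. One of these two votes must be zero, which means that $g$ has the rank of $h$ or of $h'$. \qed
\end{proof}

Let $P$ be the bipartite graph formed by the pairs that occur in at least one popular assignment.

\begin{theorem}
\label{thm:cycles}
Suppose that the lists are strict and a popular assignment exists. Then every component of $P$ is a single edge or an even cycle. Any two popular assignments differ by switching some of these cycles, and there are at most $2^{\lfloor n/2\rfloor}$ popular assignments. This bound is attained for every $n$.
\end{theorem}

\begin{proof}
If a vertex has degree one in $P$, its edge lies in every popular assignment and is a component by itself. In any other component all degrees are at least two. By Lemma~\ref{lem:tworanks} its agents have degree exactly two. The component has a perfect matching, so it has as many houses as agents, and its houses have degree two as well. It is therefore a cycle, with at least two agents and exactly two perfect matchings.

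To attain the bound, split the agents into pairs and give each pair a common list of two houses that nobody else lists. If $n$ is odd, give the last agent a private house. \qed
\end{proof}

\subsection{Hardness of Counting}

We now show how switching cycles can depend on each other. A \textit{choice graph} has a set $W$ of nodes, a source $s\in W$ and a sink $t\notin W$. Every $w\in W$ has two sets of successors $\Gamma_0(w),\Gamma_1(w)\subseteq(W\cup\{t\})\setminus\{w\}$. We require that $t$ is in neither set of $s$. A \textit{selection} $\sigma\in\{0,1\}^W$ keeps the arcs from each $w$ to $\Gamma_{\sigma(w)}(w)$. It is \textit{safe} if these arcs contain no path from $s$ to $t$.

\begin{lemma}
\label{lem:choice}
From a choice graph one can construct in polynomial time an instance with strict lists and $2|W|+1$ agents whose popular assignments correspond bijectively to the safe selections.
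\end{lemma}

\begin{proof}
The houses are $y_t$ and $x_w,y_w$ for $w\in W$. The agents are $b$ and $a_w^0,a_w^1$ for $w\in W$. Their lists are
\[
b:\ y_s,\,y_t\qquad\qquad a_w^i:\ x_w,\,y_w,\text{ then the houses $y_v$ with $v\in\Gamma_i(w)$ in any order.}
\]
For a selection $\sigma$, let $M_\sigma$ give $x_w$ to $a_w^{\sigma(w)}$, $y_w$ to $\ell_w:=a_w^{1-\sigma(w)}$, and $y_t$ to $b$.

We first show that no other assignment $M$ is popular. Only $a_w^0$ and $a_w^1$ list $x_w$, so $M$ agrees with some $M_\sigma$ on all the houses $x_w$. Every $\ell_w$ that does not hold $y_w$ in $M$ prefers $M_\sigma$. If $b$ holds $y_t$, there is at least one such agent and nobody prefers $M$. If $b$ holds $y_s$, then only $b$ prefers $M$, while $\ell_s$ and the holder of $y_t$ prefer $M_\sigma$. These two agents are distinct because $\ell_s$ does not list $y_t$. In both cases $M_\sigma$ beats $M$.

Suppose that $\sigma$ keeps a simple path $s=w_0,w_1,\dots,w_r=t$. Move $b$ to $y_s$. For $0\le j<r$, move $\ell_{w_j}$ to $x_{w_j}$, and move the holder of $x_{w_j}$ to $y_{w_{j+1}}$. This gives an assignment in which $r+1$ agents gain and $r$ lose, so $M_\sigma$ is not popular.

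Suppose that $\sigma$ is safe. Let $p(y_v)$ be $1$ if $v$ is reachable from $s$ and $0$ otherwise, and let $p(x_w)=p(y_w)+1$. Then \eqref{eq:cert} holds for $b$, because $p(y_s)=1$ and $p(y_t)=0$. It holds with equality between $x_w$ and $y_w$. For each further house $y_v$ on its list, $\ell_w$ needs $p(y_v)\ge p(y_w)-1$, which is automatic. The holder of $x_w$ needs $p(y_v)\ge p(y_w)$ for $v\in\Gamma_{\sigma(w)}(w)$, which holds by the definition of reachability. So $M_\sigma$ is popular. \qed
\end{proof}

A \textit{hitting set} of a family $\cS$ of nonempty subsets of $V$ is a subset of $V$ that meets every member. We use the theorem of Bellare, Goldwasser, Lund and Russell \cite{BGLR} on set cover, stated for hitting sets.

\begin{lemma}
\label{lem:hitting}
For every constant $C\ge1$ it is NP-hard, given $(V,\cS)$ and an integer $1\le\tau\le|V|$, to distinguish the case that some hitting set has size at most $\tau$ from the case that every hitting set has size more than $C\tau$.
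\end{lemma}

\begin{theorem}
\label{thm:assign}
For every $0<\varepsilon<1/4$, it is NP-hard to distinguish instances with at least $2^{(1/2-\varepsilon)n}$ popular assignments from instances with at most $2^{\varepsilon n}$, even for strict lists.
\end{theorem}

\begin{proof}
Take an input of Lemma~\ref{lem:hitting} with $C=2/\varepsilon^2$. Let $q$ be the least prime exceeding $|V|/\varepsilon$, and identify $V$ with a subset of $\{0,\dots,q-1\}$. Put $r=\lfloor\varepsilon q/\tau\rfloor\ge1$ and $\rho=r/q$, so that $\varepsilon/(2\tau)\le\rho\le\varepsilon/\tau$. Consider the $q^2$ sets
\[
R_{i,j}=\{v\in V:\ (iv+j)\bmod q<r\},\qquad 0\le i,j<q .
\]
A uniformly chosen one contains each element with probability $\rho$, and these events are pairwise independent. By the union bound, a set of size at most $\tau$ meets at most an $\varepsilon$ fraction of the $R_{i,j}$. By Chebyshev's inequality, a set of size more than $C\tau$ is disjoint from at most a $1/(\rho C\tau)\le\varepsilon$ fraction of them.

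Let $m=1+|V|+\sum_{S\in\cS}|S|$. Repeat all the $R_{i,j}$ equally often to obtain an indexed family $\cR$ of polynomial size $K\ge(m+1)/\varepsilon$. Build a choice graph on the following $m+K$ nodes.
\begin{itemize}
\item For $S=\{v_1,\dots,v_k\}\in\cS$ there are nodes $S_1,\dots,S_k$. Put $\Gamma_0(S_i)=\{v_i\}$ for all $i$, $\Gamma_1(S_i)=\{S_{i+1}\}$ for $i<k$, and $\Gamma_1(S_k)=\{v_k\}$.
\item Both successor sets of the source are $\{S_1:S\in\cS\}$.
\item Each $v\in V$ is a node, and both of its successor sets are $\{R\in\cR:v\in R\}$.
\item Each $R\in\cR$ is a node, with $\Gamma_0(R)=\emptyset$ and $\Gamma_1(R)=\{t\}$.
\end{itemize}

Fix the selection on the $m$ nodes outside $\cR$. The elements of $V$ that are reachable from the source form a hitting set $T$. By a suitable choice, $T$ lies inside any prescribed hitting set. An extension to $\cR$ is safe exactly when $\sigma(R)=0$ for every $R$ that meets $T$.

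If there is a hitting set of size at most $\tau$, there are thus at least $2^{(1-\varepsilon)K}$ safe selections. In any instance, the safe selections with $|T|>C\tau$ number at most $2^{m+\varepsilon K}\le2^{2\varepsilon K}$. Lemma~\ref{lem:choice} gives an instance with $2K\le n\le2(1+\varepsilon)K$. Hence $(1-\varepsilon)K\ge(1/2-\varepsilon)n$ and $2\varepsilon K\le\varepsilon n$. \qed
\end{proof}

By Theorem~\ref{thm:cycles}, the constant $1/2$ cannot be increased for strict lists.

\section{Counting Pareto Optimal Matchings}
\label{sec:pareto}

All lists in this section are strict. In a \textit{serial dictatorship} the agents choose one at a time, and each takes the best house still available on its list, if there is one. We use the following standard fact \cite{AS,ACMM}.

\begin{lemma}
\label{lem:sd}
A matching is Pareto optimal if and only if it is the outcome of a serial dictatorship. Pareto optimality can be tested in polynomial time.
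\end{lemma}

Write $\po(J)$ for the number of Pareto optimal matchings of an instance $J$. Thus $1\le\po(J)\le n!$. Appending a private last-resort house to every list does not change $\po(J)$. We may therefore assume that every serial dictatorship matches all the agents.

\subsection{An Upper Bound and an Algorithm}

Suppose that the agents are divided into \textit{guests} and \textit{residents}, and that the residents have pairwise distinct first choices, called their \textit{homes}. During a serial dictatorship, a resident is \textit{displaced} if it has not yet chosen and its home is already taken. A resident who has chosen always has its home taken. So at every moment
\begin{equation}
\label{eq:displaced}
\#\{\text{displaced residents}\}=\#\{\text{taken homes}\}-\#\{\text{residents who have chosen}\}.
\end{equation}
In particular, there are never more displaced residents than guests.

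\begin{lemma}
\label{lem:encode}
Suppose that $J$ has $s$ guests, and that no serial dictatorship ever has more than $w\ge1$ displaced residents at the same moment. Then $\po(J)\le n^s(2w)^n$.
\end{lemma}

\begin{proof}
Take a Pareto optimal matching $M$ and an order that produces it. Call a resident a \textit{stayer} if it holds its home, and call every other agent a \textit{mover}. Keep the movers in their order. Put each stayer into the block of agents just before the first mover who prefers that stayer's home to its own house in $M$. If there is no such mover, put the stayer at the end. The new order still produces $M$. Indeed, stayers take their first choices, and every house that a mover prefers to its own is held by an earlier agent.

Record the set of positions of the movers, for which there are at most $2^n$ possibilities. Record the position of each guest, for which there are at most $n^s$ possibilities in all. A mover who is a resident has lost its home to an earlier mover. It is therefore displaced when its block of stayers begins. Record which of the at most $w$ displaced residents it is.

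The record determines $M$, one mover at a time. It identifies the next mover and the number $j$ of stayers in its block. Among the houses still available, the $j$ best on the mover's list go to the residents whose homes they are, and the mover takes the next one. After the last mover, all remaining residents take their homes. \qed
\end{proof}

A remaining house is \textit{contested} if it is the best remaining house of at least two remaining agents. Fix an order of the agents and of the houses, and consider the following procedure.

\medskip\noindent
\texttt{Probe}$(J)$:\\
1. \texttt{while} (\textit{some remaining house is contested}):\\
\hspace*{4mm}$(a)$ \textit{take the first such house and the first two agents who contest it}\\
\hspace*{4mm}$(b)$ \textit{give it to one of the two by a fair coin, and remove that agent and the house}\\
2. \textit{give every remaining agent its best remaining house}\\
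3. \textit{return the number $k$ of coins tossed}

\begin{lemma}
\label{lem:probe}
For every $\ell\ge0$ we have $\Pr[k>\ell]\le2^{-\ell}\po(J)$. Moreover, on every run, $\po(J)\le(n+1)^{2k}(2k+2)^n$.
\end{lemma}

\begin{proof}
Each run is a serial dictatorship. Two different runs produce different matchings, since they give away the same house differently at their first different coin. A run with $k$ coins has probability $2^{-k}$. This proves the first claim.

For the second claim, fix a run. Let $X$ be the set of the $k$ houses given away in Step~1, and call their recipients guests. Classify the Pareto optimal matchings by recording, for each house of $X$, its holder or the fact that it is free. There are at most $(n+1)^k$ classes. For a given class, delete $X$ and its holders. What is left of each matching in the class is Pareto optimal in the smaller instance. There, the agents other than guests have distinct first choices, namely the houses that they received in Step~2. There are at most $k$ guests, so Lemma~\ref{lem:encode} with $w=k+1$ bounds the size of the class by $n^k(2k+2)^n$. \qed
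\end{proof}

\begin{theorem}
\label{thm:alg}
Let $0<\gamma<\delta<1$. For strict lists, a randomized polynomial-time algorithm distinguishes $\po(J)\le2^{n^\gamma}$ from $\po(J)\ge(n!)^\delta$. It errs with probability at most $1/4$ in the first case, and never in the second.
\end{theorem}

\begin{proof}
Run \texttt{Probe}, and report the first case if $k\le n^\gamma+2$. The error bound in the first case follows from Lemma~\ref{lem:probe}. If some run has $k\le n^\gamma+2$, the same lemma gives $\log\po(J)\le(\gamma+o(1))\,n\log n$. This is less than $\delta\log n!$ once $n$ exceeds a constant. For smaller $n$, try all orders. \qed
\end{proof}

\subsection{Hardness of Counting}

Lemma~\ref{lem:encode} shows that, when guests are few, a large count requires many residents to be displaced at once. We build a gadget for which it is hard to decide whether any resident can be displaced.

Let $G=(V,E)$ be a graph and let $t\ge0$ be an integer. A \textit{selector} for $(G,t)$ has a house $z_v$ for each vertex $v$. Its other houses are called \textit{plain}. They are two houses $g_e,d_e$ for each edge $e$, and $t$ spare houses. The selector has an agent $c_{e,v}$ for each edge $e$ and end $v$ of $e$, and $|V|$ agents called \textit{travellers}. So it has $t$ more houses than agents.

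Our instances consist of disjoint copies of the selector, whose agents are the guests, together with $L$ \textit{layers}. Each layer has $k$ residents and their $k$ homes, and these homes have a fixed order. The lists begin as follows, and are then completed arbitrarily.
\begin{itemize}
\item The agent $c_{e,v}$ lists $g_e$, $z_v$, $d_e$, and then all other houses of its selector.
\item A traveller lists all plain houses of its selector, and then the homes of layer~$1$ in order.
\item A resident of layer $j$ lists its home and then, if $j<L$, the homes of layer $j+1$ in order.
\end{itemize}
A guest \textit{leaves} if it takes a house outside its selector. An agent \textit{enters} a selector if it takes one of its houses without belonging to it.

\begin{lemma}
\label{lem:sound}
Consider one selector at any moment of a serial dictatorship. Suppose that $\ell\ge1$ of its agents have left and that $f$ agents have entered it. Then $t+\ell-f\le\ind(G)$.
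\end{lemma}

\begin{proof}
A guest leaves only after all plain houses of its selector are taken. So the available houses of the selector are the $z_v$ with $v$ in some set $F\subseteq V$. Let $u$ be the number of its agents who have not yet chosen. Counting its houses and agents gives $|F|-u=t+\ell-f$.

Let $e$ be an edge with both ends in $F$. If $c_{e,v}$ has chosen, then it holds $g_e$, because $z_v$ is still available. So at least one agent of $e$ has not chosen. Thus $F$ spans at most $u$ edges. Deleting one end of each leaves an independent set of size at least $|F|-u$. \qed
\end{proof}

\begin{lemma}
\label{lem:complete}
Suppose that there are $c$ selectors and that $c\,(\ind(G)-t)\ge k\ge1$. Then $\po(J)\ge(k!)^L$.
\end{lemma}

\begin{proof}
Let $I$ be a largest independent set, and choose for every edge $e$ an end $v(e)\notin I$. Do the following in each selector. First, for every edge $e$, the agent at the end other than $v(e)$ takes $g_e$. Then the agents $c_{e,v(e)}$ choose. Each takes $z_{v(e)}$ if it is available, and $d_e$ otherwise. If $j$ of them take a house $z_v$, then $j\le|V|-|I|$ and exactly $j+t$ plain houses remain. Let $j+t$ travellers take these. At least $|I|-t$ travellers of the selector have still not chosen.

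Fix $k$ of the waiting travellers from all the selectors together. If they choose next, in any order, they take the homes of layer~$1$ in that order. Then the residents of layer~$1$, in any order, take the homes of layer~$2$. We continue until layer $L$ is filled, and let the remaining agents choose in a fixed order. There are $k!$ choices for each layer, and different choices give different matchings. \qed
\end{proof}

\begin{theorem}
\label{thm:pareto}
Let $0<\delta<\gamma<1$. It is NP-hard to distinguish $\po(J)\le2^{n^\gamma}$ from $\po(J)\ge(n!)^\delta$, even with complete strict lists and $n+o(n)$ houses. In particular, for every $0<\varepsilon<1/2$ it is NP-hard to distinguish $\po(J)\le(n!)^\varepsilon$ from $\po(J)\ge(n!)^{1-\varepsilon}$ on such instances.
\end{theorem}

\begin{proof}
Choose positive integers $i,j$ with $\delta<i/(i+j)$ and $(i+2)/(i+j)<\gamma$. Then $j\ge3$. We reduce from deciding whether $\ind(G)>t$, where $t\le|V|$. Let $q$ be the number of houses in a selector for $(G,t)$. Use $k=q^i$ selectors and $L=q^j$ layers of size $k$. Then $q^{i+j}\le n\le q^{i+j}+q^{i+1}$, and there are $n+kt=n+o(n)$ houses.

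If $\ind(G)>t$, Lemma~\ref{lem:complete} gives
\[
\log\po(J)\ \ge\ L\log k!\ =\ \Bigl(\frac{i}{i+j}-o(1)\Bigr)n\log n .
\]
This exceeds $\delta\log n!$ for large $q$.

Suppose that $\ind(G)\le t$. We claim that in every serial dictatorship each resident takes its home and no guest leaves. Consider the first agent to do otherwise. It is not a resident, since its home would still be available. So it is a guest who leaves before anybody has entered its selector. Lemma~\ref{lem:sound} gives $t+1\le\ind(G)$, a contradiction. The matchings described in the claim number at most $q^{qk}\le2^{q^{i+2}}\le2^{n^\gamma}$.

For the last statement, take $1-\varepsilon<\delta<\gamma<1$. \qed
\end{proof}

The spare houses can be dispensed with, at the cost of a smaller gap. We need the following theorem of Zuckerman \cite{Zuc}.

\begin{lemma}
\label{lem:zuck}
For every $0<\eta<1/2$ and for graphs $G$ on $N$ vertices, it is NP-hard to distinguish $\ind(G)\ge N^{1-\eta}$ from $\ind(G)\le N^\eta$.
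\end{lemma}

\begin{theorem}
\label{thm:square}
For every $0<\varepsilon<1/4$, it is NP-hard to distinguish $\po(J)\le(n!)^\varepsilon$ from $\po(J)\ge(n!)^{1/2-\varepsilon}$, even with complete strict lists and exactly $n$ houses.
\end{theorem}

\begin{proof}
Take $G$ from Lemma~\ref{lem:zuck} with $\eta=\varepsilon$. Use one selector with $t=0$, and $L=\lceil N^{1+2\eta}\rceil$ layers of size $k=\lceil N^{1-\eta}\rceil$. There are $s=2|E|+N\le N^2$ guests. The numbers of agents and houses are both $n=(1+o(1))N^{2+\eta}$.

If $\ind(G)\ge N^{1-\eta}$, Lemma~\ref{lem:complete} gives $\po(J)\ge(k!)^L=(n!)^{(1-\eta)/(2+\eta)-o(1)}$.

Suppose that $\ind(G)\le N^\eta$. At any moment, the taken homes are held by the $\ell$ guests who have left and by the residents who have chosen, except for the $f$ residents who have entered the selector. By \eqref{eq:displaced} there are exactly $\ell-f$ displaced residents. This is zero if $\ell=0$, and at most $N^\eta$ otherwise, by Lemma~\ref{lem:sound}. Lemma~\ref{lem:encode} now gives
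\[
\po(J)\ \le\ n^s(2N^\eta)^n\ =\ (n!)^{\eta/(2+\eta)+o(1)} .
\]
Finally, $(1-\eta)/(2+\eta)>1/2-\varepsilon$ and $\eta/(2+\eta)<\varepsilon$. \qed
\end{proof}

Our reductions also rule out nearly uniform sampling in all three settings.

\begin{corollary}
Unless $\mathrm{NP}=\mathrm{RP}$, none of the following sets can be sampled in polynomial time within total variation distance $1/2$ of uniform, on all instances with strict lists for which the set is nonempty: the winners of a rule in Theorem~\ref{thm:dichotomy}(ii), the popular assignments, and the Pareto optimal matchings.
\end{corollary}

\begin{proof}
Consider the reductions for Theorems~\ref{thm:dichotomy}, \ref{thm:assign} and~\ref{thm:pareto}. In the case with the large count, the upper bounds proved there show that all but an $o(1)$ fraction of the solutions yield a certificate that excludes the other case. The certificates are, respectively, an independent set of size more than $0.13N$, a hitting set of size at most $C\tau$, and a Pareto optimal matching in which some guest leaves. Each can be checked in polynomial time. A sampler would produce one with probability at least $1/2-o(1)$. \qed
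\end{proof}

\ \\\noindent
\textit{Conclusions:}
Unless $\mathrm{NP}=\mathrm{RP}$, the only rules with $1\le\alpha,\lambda\le\beta<\infty$ whose winners admit an FPRAS are those that define popular matchings. For popular assignments and Pareto optimal matchings with strict lists, the hardness gaps cover essentially the whole range of possible counts. For Pareto optimal matchings with complete lists and exactly $n$ houses, we do not know whether the exponent $1/2$ in Theorem~\ref{thm:square} is best possible. Our results do not settle whether stable matchings admit an FPRAS.

\end{document}
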